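# Back Propagation Takes Superpolynomial Time Where Perceptrons Succeed

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The perceptron solves any bounded problem of margin $\gamma$ with $O(\gamma^{-2})$ corrections. We show that back propagation on the squared error has no polynomial guarantee of this kind, even for deep or very wide networks. We construct one linearly separable problem in the plane on which every smooth network of fixed depth and moderate size with direct input–output connections, started from any weights of moderate size, still misclassifies at time $(1/\gamma)^{c\log(1/\gamma)}$. A variant covers one hidden layer of rectified linear units. For ordinary layered networks of any fixed depth and large polynomial width, with Gaussian initial weights, we construct for every $a$ a separable problem on which 49% of the patterns are misclassified at time $\gamma^{-a}$. The same networks succeed in polynomial time if outputs beyond the teacher values are not penalized. The proofs use the fact that the sign of a least squares residual can be an intersection of two half-planes. The difficulty that Minsky and Papert found in such intersections thereby becomes a limitation of back propagation.**

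## I. Introduction

Brady, Raghavan and Slawny [4] showed that *back propagation* (BP), that is, gradient descent on the squared error with attainable teacher values, can fail on problems that the perceptron solves. Their examples add a single pattern, the *spoiler*, to a set which the network fits exactly. Without hidden units they obtain failure from every starting point. With hidden units they exhibit a bad local minimum in one small network.

This leaves open whether hidden layers, suitably chosen and initialized, recover the guarantee of the perceptron. Sufficiently wide networks are now known to fit their training sets eventually [1], [7], so the question is one of time. The perceptron needs time polynomial in the reciprocal of the margin. We prove that BP does not meet any such bound. Our problems have bounded inputs in the plane, and they are chosen before the network and its initial weights. All layers are trained.

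In Section III we construct the problems. The spoiler is surrounded by correctly labeled patterns, in such a way that the residual of a wrong linear fit is orthogonal to all polynomials of low degree.

In Section IV we treat networks of arbitrary topology whose output unit is also connected to the inputs. Such a network contains a perceptron. Nevertheless BP moves to the wrong linear fit and stays there for a superpolynomial time, from every initial weight vector in a large ball.

In Section V we treat strictly layered networks with random initial weights. There the accuracy stays near chance for a time exceeding any prescribed polynomial. Earlier work and the limits of our results are discussed in the last section.

## II. Formulation of the Problem

A *problem* is a finite set $I=I^+\cup I^-$ of patterns $x=(x_1,x_2)$, with repetitions allowed. The teacher is $t(x)=\pm1$ on $I^\pm$. We write $\langle F\rangle$ for the average of $F$ over $I$. A network with weights $w$ (biases included) has output $o(x;w)$ and error

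$$E(w)=\tfrac12\langle(o-t)^2\rangle .$$

As in [4], $w$ *separates* $I$ if every output on $I^+$ exceeds every output on $I^-$. A pattern is *misclassified* if $to\le0$. In all our problems $t(x)=\operatorname{sign}x_1$, $|x_1|\ge\gamma$ and $|(x,1)|\le3$. The perceptron started at zero therefore makes at most $9\gamma^{-2}$ corrections [15].

The output unit is linear, except in Section 4.3. We call the hidden activation $\sigma$ *smooth* if it is real on the real axis, is not affine, and is holomorphic with bounded derivative in the strip $|\operatorname{Im}z|<1$. The logistic, tanh, softplus, GELU and SiLU functions are smooth. In the *half strip* $|\operatorname{Im}z|\le\frac12$ the second derivative is bounded as well.

BP is the iteration $w_{k+1}=w_k-\eta_k\nabla E(w_k)$. The steps $0<\eta_k\le1$ may be chosen in any way that makes the run *stable*:

$$E(w_{k+1})\le E(w_k)-\frac{|w_{k+1}-w_k|^2}{2\eta_k}.\tag{1}$$

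This is the usual descent condition. It holds when $\eta_k$ is at most the reciprocal of the Lipschitz constant of $\nabla E$ along the step. The *time* at step $k$ is $\tau_k=\eta_0+\dots+\eta_{k-1}$, so that $\tau_k\le k$.

Let $\Pi$ be an orthogonal projection, let $w^*$ be any weight vector, and put $V_k=\frac12|\Pi(w_k-w^*)|^2$. Expanding the square and using (1) gives

$$V_{k+1}-V_k\le-\eta_k\,\Pi(w_k-w^*)\cdot\nabla E(w_k)+E(w_k)-E(w_{k+1}).\tag{2}$$

For comparison we use the *threshold error* of [21], [22], which does not penalize outputs beyond the teacher:

$$E^{\rm th}(w)=\tfrac12\langle(1-to)_+^2\rangle .$$

Each example comes with a *reference function* $o^*$ which does not separate it. Put

$$r=o^*-t,\qquad d=o-o^*,\qquad e=E-\tfrac12\langle r^2\rangle .$$

Then

$$e=\tfrac12\langle d^2\rangle+\langle rd\rangle,\qquad\langle(o-t)d\rangle\ge e.\tag{3}$$

We shall make $\langle rd\rangle$ negligible as long as the network computes a smooth function. BP then behaves as if its task were to reproduce $o^*$. We shall also show that this task moves the weights only logarithmically in time, so that the function stays smooth.

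## III. Two Separable Problems

Take $o^*=x_2$, and look near the point $(0,1)$. The residual $r$ is positive on $I^-$, and also on those patterns of $I^+$ where $o^*$ overshoots the teacher. It is negative exactly on the quadrant $x_1>0$, $x_2<1$. Polynomials of low degree cannot detect this sign pattern, in the following sense.

*Lemma 1:* Let $q=256$ and $K\ge1$. There is an integer-valued function $\nu$, supported on $2(K+1)^2$ of the points $y=(\pm q^i,\pm q^j)$, $0\le i,j\le K$, with these properties:

(a) $\nu<0$ at all the points $(q^i,q^j)$, and $\nu>0$ on the rest of its support;

(b) $\sum_y\nu(y)y_1^ay_2^b=0$ for $0\le a,b\le K$;

(c) $\sum_y|\nu(y)|\le4\nu(-1,1)\le2^{O(K^2)}$.

The proof is given in Section 3.3.

### 3.1. Example 1

Let $n\ge2$ be an integer and put $\gamma=1/(nq^K)$. For each $y$ in the support of $\nu$, set $v=-\gamma y_2$ and form the pattern $x=(\gamma y_1,\,1+2v)$. Its teacher is $\operatorname{sign}y_1$, and its multiplicity is

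$$\mu=\nu(y)\quad\text{if }y_1<0,\qquad\quad\mu=\nu(y)(1+1/v)\quad\text{if }y_1>0.$$

Since $1/v$ is an integer of absolute value at least $n$, property (a) shows that $\mu$ is a positive integer. These patterns form the *upper cluster*. Let $M$ be their total multiplicity.

With $o^*=x_2$ the residual is $2+2v$ in the first case and $2v$ in the second. In both cases $\mu r=2\nu(y)(1+v)$. By (b), summing over the cluster with multiplicities,

$$\sum r(x)p(x)=0\quad\text{for every polynomial }p\text{ of degree less than }K.\tag{4}$$

Add $M$ copies of the positive pattern $(1,1)$, where $r=0$. Finally, for each pattern $x$ add $-x$ with the opposite teacher. This produces a *lower cluster* near $(0,-1)$.

The problem has margin $\gamma$ and $N=4M\le n2^{O(K^2)}$ patterns, of which $O(K^2)$ are distinct. Its *spoiler* is the negative pattern arising from $y=(-1,1)$. By (c), $M\le8\nu(-1,1)/\gamma$, so the spoiler accounts for at least a fraction $\gamma/32$ of the patterns.

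### 3.2. Example 2

Here $K$ is fixed, and almost half of the patterns will be misclassified. Start from the upper cluster for $n=2$. Add $404M$ copies of the positive pattern $(\delta,\frac1{100})$ and $396M$ copies of the negative pattern $(-\delta,\frac1{100})$.

The residuals $x_2-t$ of this pair sum to zero, so the pair disturbs (4) by $O(\delta)$. The patterns arising from the points $(q^i,q^j)$ form a product grid on which $r\ne0$. By Lagrange interpolation, changes of size $O(\delta)$ in their multiplicities restore (4). For small rational $\delta>0$ the changes are rational and less than 1 in absolute value. All multiplicities then stay positive, and the old cluster has total at most $2M$.

Now multiply these patterns by $1/n$, for a new large integer $n$. Add $M$ copies of each of the four points $(\pm1,\pm1)$, with teacher $\operatorname{sign}x_1$, and clear denominators in the multiplicities. Take $o^*=nx_2$ near the origin and $o^*=\operatorname{sign}x_1$ near the four added points.

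The number of patterns depends only on $K$, and the margin is $c_K/n$. The negative member of the pair accounts for at least $396/806>0.49$ of the patterns, and there $o^*=\frac1{100}$.

In both examples the covariance matrix of the inputs tends to a nonsingular limit as $n\to\infty$.

### 3.3. Proof of Lemma 1

Let $P_{ij}=(q^i,q^j)$. Let $P'_{ij}$ be its reflection with signs $(-,+)$ if $i$ is even, $(+,-)$ if $i$ is odd and $j$ is even, and $(-,-)$ if both are odd. The monomial $y_1^iy_2^j$ has the same value at $P_{ij}$ and $P'_{ij}$. We look for $\nu$ in the form

$$\nu(P'_{ij})=16^{-i^2-j^2},\qquad\nu(P_{ij})=-\xi_{ij}16^{-i^2-j^2}.$$

Divide equation (b) by $16^{a^2+b^2}$. Since

$$16^{-i^2-j^2}q^{ai+bj}=16^{a^2+b^2}\,16^{-(a-i)^2-(b-j)^2},$$

the system becomes $(\mathrm{Id}+Q)\xi=(\mathrm{Id}+Q')\mathbf 1$. The matrix $Q$ has zero diagonal and off-diagonal entries $16^{-(a-i)^2-(b-j)^2}$, and $Q'$ differs from $Q$ only in signs. Their absolute row sums are at most

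$$\Big(1+2\sum_{k\ge1}16^{-k^2}\Big)^2-1<0.27 .$$

Hence there is a solution with $|\xi_{ij}-1|\le0.54/0.73<3/4$. This proves (a) and (b). Moreover $\nu(-1,1)=1$, while $\sum|\nu|\le\frac{11}4(\sum_{i\ge0}16^{-i^2})^2<4$.

It remains to clear denominators. Let $\ell_i$ be the Lagrange polynomials for the nodes $1,q,\dots,q^K$. By (b), $-\nu(P_{ij})$ is the sum of $\nu(y)\ell_i(y_1)\ell_j(y_2)$ over the reflected points. The denominator $\prod_{k\ne i}(q^i-q^k)$ of $\ell_i$ divides $Z=q^{K^2}\prod_{k=1}^K(q^k-1)^2$. Multiplying $\nu$ by $16^{2K^2}Z^2=2^{O(K^2)}$ completes the proof. ∎

### 3.4. Smooth Functions Do Not See the Residual

The *sites* of Example 1 are $\pm(0,1)$ and $\pm(1,1)$. Those of Example 2 are the origin and the points $(\pm1,\pm1)$. Every pattern is within $2/n$ of a site in each coordinate. Equation (4) holds for the patterns at each site, and $|r|\le3$. Let $D\subset\mathbb C^2$ be the union of the polydiscs of radius $n^{-1/2}$ about the sites.

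*Lemma 2:* Let $n\ge2^{24}$, and let $F$ be a scalar or vector holomorphic function on $D$ with $|F|\le B$. At each pattern, $F$ differs by at most $\frac13Bn^{-K/3}$ from its Taylor polynomial of degree $K-1$ at the site. Consequently $|\langle rF\rangle|\le Bn^{-K/3}$.

*Proof:* If $p$ is the site of $x$, then $\lambda\mapsto F(p+\lambda(x-p))$ is holomorphic for $|\lambda|<\sqrt n/2$. By Cauchy's estimates the remainder at $\lambda=1$ is at most $2B(2/\sqrt n)^K\le\frac13Bn^{-K/3}$. The second statement follows from (4). ∎

## IV. Networks with Direct Connections

### 4.1. Statement of the Result

The hidden units may be joined along any acyclic graph, with at most $L$ of them on a path ($L\ge1$). We require only that the output unit be connected to the inputs, in addition to any hidden units.

*Theorem 1:* Let $\sigma$ be smooth, let $c=1/(5(L+1)^2)$, and let $n$ be sufficiently large in terms of $\sigma$ and $L$. Consider Example 1 with $6\le K\le\log_qn$, and put $T=n^{K/3-1}$. For every such network with at most $n^c$ weights, every $w_0$ with $|w_0|\le n^c$, and every stable run:

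(a) if $\tau_k\le T$, the output varies by at most $n^{-1/2}$ within each cluster, although each cluster contains both classes;

(b) if $\sqrt n\le\tau_k\le T$, the output exceeds $\frac12$ on the upper cluster and is below $-\frac12$ on the lower one. Thus $w_k$ does not separate, and it misclassifies at least a fraction $\gamma/32$ of the patterns.

Two choices of $K$ are of interest.

- For $K=\lfloor\log_qn\rfloor$ we have $\gamma\ge n^{-2}$ and $T=(1/\gamma)^{\Omega(\log(1/\gamma))}$.
- For $K=\lfloor\sqrt{\log n}\rfloor$ the number of patterns, counting repetitions, is also polynomial in $n$, and $T=n^{\Omega(\sqrt{\log n})}$.

Some initial period must be excluded in (b), since $w_0$ may itself separate. If $E(w_0)<\frac15$, however, *no iterate separates up to time $T$*. Indeed, by (a) a separating output is nearly constant on the union of the clusters. This union holds half of the patterns, equally divided between the classes, and so $E\ge\frac14-o(1)$. For a fixed network and any distribution of initial weights with full support, the event $E(w_0)<\frac15$ has probability bounded below as $n\to\infty$. The expected time of first separation is therefore $\Omega(T)$.

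### 4.2. Proof of Theorem 1

Constants $C$ depend only on $\sigma$ and $L$. Let $U\ge1$ bound both $|w|$ and the number of weights. Consider the vector formed by the inputs, the constant 1 and all hidden values. By induction on the depth, its norm at a site is at most $(CU)^L$. A complex displacement $\delta$ of the input from a site changes this vector, and every hidden preactivation, by at most $(CU)^L|\delta|$, provided that this quantity is at most $\frac12$. The proviso keeps the preactivations in the half strip, where $\sigma$ is Lipschitz.

Let $\Pi$ project onto the weights of the output unit. Let $w^*$ have weight 1 on the direct connection from $x_2$ and 0 elsewhere. Taking $U=n^c$, we obtain

$$E(w_0)\le A^2,\qquad|\Pi(w_0-w^*)|\le A,\qquad\text{with }A=(Cn^c)^{L+1}.$$

Put $R=7A\log(1+T)$, and consider any $w$ with $|w-w_0|\le R$. We may take $U=2R$, and the choice of $c$ gives $(CU)^{L+1}\le n^{1/4}$. Hence $d$ is holomorphic on $D$ with $|d|\le n$, and $o$ varies by at most $n^{-1/2}$ in each cluster. By Lemma 2, $|\langle rd\rangle|\le1/T$, so that

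$$0\le\tfrac12\langle d^2\rangle\le e+1/T.\tag{5}$$

The output is linear in the weights of the output unit. Therefore $X=\Pi(w-w^*)$ satisfies $X\cdot\nabla o=o-x_2=d$, whatever the hidden weights are. By (3),

$$X\cdot\nabla E\ge e.\tag{6}$$

In the language of Lemma 3 (Appendix I), (5) and (6) say that every point of the ball $|w-w_0|\le R$ is regular, with $\kappa=1$. That lemma shows, by induction on $k$, that $w_k$ stays in the ball while $\tau_k\le T$. This proves (a). The lemma also gives

$$\langle d^2\rangle\le2R^2/\tau_k.\tag{7}$$

Since $R^2\le n^{1/4}$, the right side is at most $2n^{-1/4}$ once $\tau_k\ge\sqrt n$. Each cluster holds a quarter of the patterns, so it contains one with $d^2\le8n^{-1/4}$. Together with (a), this proves (b). ∎

### 4.3. A Sigmoid Output Unit

Most of the examples of [4] allow a sigmoid output, and so does ours. Let $o=\tanh u$, where $u$ is the former output, and let the teachers be $\pm t_0$ with $0<t_0<1$. Assume that $\sigma$ is bounded on the real axis. Fix the network and a bounded set of initial weights. Put $b=\operatorname{artanh}t_0$, and move the patterns of Example 1 by the map

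$$\Psi(x)=\big(x_1,\;b^{-1}\operatorname{artanh}(t_0x_2)\big).$$

*For large $n$, Theorem 1 holds for this problem, with $t_0/2$ in place of $\frac12$.*

To see this, let $w^*$ have weight $b$ on the second input and 0 elsewhere, and let $u^*$ be its linear output. Regard all functions as functions of the original $x$. Then $o^*=\tanh u^*=t_0x_2$, so the residual is $t_0$ times the old one. The map $\Psi$ is holomorphic near the sites and fixes them. As in Section 4.2, in the ball both $d$ and $g=(u-u^*)\tanh'u$ are holomorphic on $D$ and bounded by $n/2$. Thus $|\langle rd\rangle|$ and $|\langle rg\rangle|$ are at most $1/(2T)$.

Since tanh is increasing and 1-Lipschitz, $dg\ge d^2\tanh'u$. Therefore

$$X\cdot\nabla E=\langle dg\rangle+\langle rg\rangle\ge\langle d^2\tanh'u\rangle-1/(2T).$$

By (2), $V_k\le V_0+1+E(w_0)$ as long as $\tau_k\le T$ and the run has stayed in the ball. The output weights are thus bounded independently of $n$, and so is $u$ on the patterns. Hence $\tanh'u\ge\kappa$ for a constant $\kappa>0$, and $X\cdot\nabla E\ge\kappa e-1/T$. Lemma 3 now applies with $R=O(\log^2n)$, and the proof ends as before.

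### 4.4. The Threshold Error Is Fast

The delay in Theorem 1 is caused by the choice of error function. Return to a linear output, and let $w^*$ have weight $1/\gamma$ on $x_1$ and 0 elsewhere. For $X=\Pi(w-w^*)$,

$$X\cdot\nabla E^{\rm th}=\big\langle(1-to)_+(tx_1/\gamma-to)\big\rangle\ge2E^{\rm th}.\tag{8}$$

Sum (2) along a stable run for $E^{\rm th}$. The fraction of misclassified patterns is then at most

$$2E^{\rm th}(w_k)\le\frac{|\Pi w_0|^2+\gamma^{-2}+E^{\rm th}(w_0)}{\tau_k}.$$

This is essentially the argument of Shamir [19]. For the second choice of $K$ above, it gives complete separation in time polynomial in $n$.

The number of steps can be polynomial as well. By (1), $|w_k-w_0|^2\le2\tau_kE^{\rm th}(w_0)$, and the Lipschitz constant of the gradient grows polynomially in $|w|$. A constant step $n^{-C}$ is therefore stable until separation occurs.

### 4.5. Arbitrary Activation Functions

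Rectified linear networks fit well-spaced patterns in polynomial time once the width is a large power of the number of patterns [1]. To treat them we pass to a distribution of patterns.

Draw $x$ from Example 1, and append $n$ independent inputs with law $\mathcal N(0,1/n)$. The margin is still $\gamma$, and the appended vector has norm at most 2 except with exponentially small probability. Averages now denote expectations.

Consider one hidden layer of $m$ units, together with direct connections. Let $\sigma$ be any measurable function with $|\sigma(z)|\le1+|z|$. The initial weights are independent. Those of the hidden units are standard Gaussian. Those of the output unit are centered, with variances summing to at most 1. The output unit takes gradient steps, and the hidden weights may be updated by any rule for which (1) holds.

*Theorem 2:* Let $18\le K\le\log_qn$ and $m\le n^{K/6}$. With probability tending to 1 as $n\to\infty$, every such run has misclassification probability at least $\gamma/64$ whenever $n^3\le\tau_k\le n^{K/6}$.

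*Proof:* Put $T=n^{K/6}$, $A=\log n$ and $R=7A\log(1+T)$. Take $\Pi$ and $w^*$ as in Section 4.2. The quantities $E(w_0)$ and $|\Pi(w_0-w^*)|^2$ have bounded expectations, so both are at most $A^2$ with probability tending to 1.

Gaussian tail bounds give the following, also with probability tending to 1, throughout the ball $|w-w_0|\le R$. For every hidden unit $j$, the weights from the appended inputs have norm $s_j\sqrt n$ with $\frac12\le s_j\le2$. Its other three weights are at most $n^{1/4}$ in absolute value.

The average of unit $j$ over the appended inputs is

$$\frac1{\sqrt{2\pi}\,s_j}\int\sigma(z)\,e^{-(z-\zeta_j(x))^2/2s_j^2}\,dz,$$

where $\zeta_j$ is affine and $|\operatorname{Im}\zeta_j|\le1$ on $D$. This is an entire function of $x$, bounded by $Cn^{1/4}$ on $D$. The corresponding average of $d$ is bounded on $D$ by $CR\sqrt m\,n^{1/4}\le n^{K/6}$. Since $r$ depends only on $x$, Lemma 2 gives (5). Inequality (6) holds as before, and Lemma 3 yields (7).

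To classify the spoiler correctly the network needs $|d|\ge\frac12$. Given that $x$ is the spoiler, this has probability at most $256R^2/(\gamma\tau_k)$. For $\tau_k\ge n^3$ that is less than $\frac12$. ∎

## V. Layered Networks

### 5.1. Statement of the Result

We now remove the direct connections. The network has $L$ hidden layers of width $m$, scaled as in [11]:

$$z^1=W^1x+b^1,\qquad h^l=\sigma(z^l),\qquad z^{l+1}=m^{-1/2}W^{l+1}h^l+b^{l+1},\qquad o=z^{L+1}.$$

The entries of $w_0$ are independent standard Gaussians. Let $s$ denote the slope of the reference function, so that $s=1$ in Example 1 and $s=n$ in Example 2.

*Theorem 3:* Fix a smooth $\sigma$, a depth $L$ and $K\ge18$, and put $T=n^{K/3-2}$. There is $c>0$ such that the following hold with probability tending to 1 as $n\to\infty$, uniformly over the widths

$$(s\log n)^6\le m\le\exp(n^c).$$

(a) On either example, no stable run separates at any time in $[s^2n,\,T]$.

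(b) On Example 2, every stable run misclassifies at least 49% of the patterns at all times in $[n^3,\,T]$.

(c) On Example 2, every stable run for the threshold error classifies all patterns correctly from time $n^3$ on.

For instance, take Example 2 with $m=n^7$. The margin is of order $1/n$, the number of patterns is constant, and the exponent of $T$ is as large as we please.

### 5.2. Proof of Theorem 3

Constants may depend on $\sigma$, $L$ and $K$. Let $\Phi(w)$ list the Taylor coefficients of $d$ of degree less than $K$ at all sites. Let $J(w)$ be the derivative of $\Phi$, let $J_0=J(w_0)$, and let $H$ be the row space of $J_0$. Define the convex set

$$\Omega=\{w:\ |w-w_0|\le m^{1/5},\ \operatorname{dist}(w-w_0,H)\le1\}.$$

Lemma 4 (Appendix II) shows that, with probability tending to 1, the following hold for all $w\in\Omega$. The functions $o$ and $\nabla o$ are holomorphic in $x$ on the polydiscs of radius $(\log m)^{-C}$ about the sites, and there

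$$|\nabla o|\le C,\qquad|o(x;w_0)|\le(\log m)^C.\tag{9}$$

Moreover

$$\|J(w)-J_0\|\le m^{-1/4},\qquad J(w)J(w)^{\mathsf T}\ge C^{-1}\mathrm{Id}.\tag{10}$$

Choose $c$ so small that all powers of $\log m$ which occur are at most $n^{1/8}$. The polydiscs then contain $D$.

Write $J^+$ for the pseudoinverse. Take $\Pi=\mathrm{Id}$ and $w^*=w_0-J_0^+\Phi(w_0)$. By (9), (10) and Cauchy's estimates, the initial conditions of Lemma 3 hold with $A=s(\log m)^C$. For large $n$,

$$R=7A\log(1+T)\le\min(m^{1/5},\,sn^{1/4}).$$

We prove by induction that $w_k\in\Omega$ and $|w_k-w_0|\le R$ while $\tau_k\le T$. Assume this up to step $k$, and let $w$ be one of $w_0,\dots,w_k$.

*The point $w$ is regular.* By (9), $|d|\le CR$ on $D$, so Lemma 2 gives (5). Put

$$X=w-w^*+J(w)^+\big[\Phi(w)-J(w)(w-w^*)\big].$$

Since $J_0(w_0-w^*)=\Phi(w_0)$, the bracket equals

$$\big[\Phi(w)-\Phi(w_0)-J_0(w-w_0)\big]+(J_0-J(w))(w-w^*).$$

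By (10) its norm is at most $3Rm^{-1/4}$. Hence $|X-(w-w^*)|\le1$.

By construction $J(w)X=\Phi(w)$. Thus $X\cdot\nabla o-d$ has no Taylor terms of degree less than $K$ at the sites. It is bounded by $CR$ on $D$, and so by $CRn^{-K/3}$ on the patterns. Also $\langle|o-t|\rangle\le\sqrt{2E(w_0)}\le2n^{1/8}$. Using (3),

$$X\cdot\nabla E\ge\langle(o-t)d\rangle-CRn^{1/8-K/3}\ge e-1/T.$$

Lemma 3 now shows that the path from $w_0$ to $w_{k+1}$ has length at most $R$.

*The path stays close to $w_0+H$.* In $\nabla E=\langle(o-t)\nabla o\rangle$, replace $\nabla o$ by its Taylor polynomials at the sites. By Lemma 2 this gives

$$\nabla E=J(w)^{\mathsf T}\lambda+\zeta,\qquad|\zeta|\le Cn^{1/8-K/3}\le\frac1{nT},$$

for some vector $\lambda$. By (10), $|\lambda|\le C(|\nabla E|+|\zeta|)$. Since $J_0^{\mathsf T}\lambda\in H$, the component of $\nabla E$ orthogonal to $H$ has norm at most $Cm^{-1/4}|\nabla E|+2/(nT)$. Summing over the steps,

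$$\operatorname{dist}(w_{k+1}-w_0,H)\le Cm^{-1/4}R+4/n\le1 .$$

This completes the induction.

Lemma 3 also gives (7). Hence $\langle d^2\rangle\le2n^{-1/2}$ for $s^2n\le\tau_k\le T$.

In Example 1 we have $|o|\le Cn^{1/4}$ on $D$, so $o$ varies by at most $Cn^{-1/4}$ in each cluster. We conclude as in Theorem 1.

In Example 2 the number of patterns is fixed, so $d\to0$ on every pattern. The output tends to $\frac1{100}$ on both members of the pair, and to a value near 1 on the spoiler. This proves (a) and (b).

For (c), repeat the induction with $o^*=x_1/\gamma$, whose slope is $O(n)$, and with $e=E^{\rm th}\ge0$. Inequality (8) takes the place of (3). Lemma 3 gives $E^{\rm th}(w_k)\le R^2/\tau_k$. At the first step with $\tau_k\ge n^3$ this is below $1/(2N)$, where $N$ is the number of patterns, and it cannot increase afterwards. No pattern is then misclassified. ∎

The proof allows the learning rate of each weight to be multiplied by a deterministic factor in $[0,1]$, provided that the factor is 1 for $W^{L+1}$. One rescales the coordinates of $w-w_0$ and reads (1) in the new coordinates. The upper bounds of Appendix II are unaffected, and its lower bound uses only $W^{L+1}$. This covers the customary scheme in which the factors $m^{-1/2}$ are absorbed into the initial weights and a common step of size at most $1/m$ is used.

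## VI. Comments

The failure found in [4] thus persists, as a superpolynomial delay, for broad classes of networks with hidden layers. In the networks of Theorem 3 it persists although the weights vastly outnumber the patterns. The squared error often performs well for classification in practice [10]. Our results show that in the worst case it is superpolynomially slower than the threshold error, for the same network, data and initial weights.

Wittner and Denker [22] and Sontag and Sussmann [21] showed that threshold errors repair the examples without hidden units. The positive results for separable data with hidden layers in [5], [8] rely on each residual having the sign dictated by its class. Attainable teachers destroy this property, and our construction exploits that.

Boursier and Flammarion [3] gave a regression problem on which one rectified linear hidden layer of any width converges to the least squares line, when the initial weights are small. The closest results on smooth activations are those of Ma and Belkin [13] for kernels, and of Panigrahi, Shetty and Goyal [17] for networks. They show that small kernel eigenvalues slow the decay of the squared error. The passage to finite networks in [17] requires a width which is a power of the reciprocal of the least eigenvalue, and hence larger than the delay it establishes. We bound classification error on separable labels, for times far exceeding the width. Other superpolynomial lower bounds for gradient methods, such as [2], [18], use targets like periodic functions in high dimension, which the perceptron cannot learn either.

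Several ingredients have earlier sources.

- By linear programming duality, parts (a) and (b) of Lemma 1 say that a quadrant is not the sign pattern of a polynomial of low degree. Bounds of this kind for intersections of half-spaces are due to Minsky and Papert [14], O'Donnell and Servedio [16] and Sherstov [20]. We gave a direct proof because we need control of the multiplicities.
- Matching moments to hide a signal is a standard device for statistical query lower bounds [6].
- Comparing the output weights with a fixed linear predictor is the idea of [19]. Logarithmic path length bounds for quadratic objectives appear in [9].
- The near-constancy of the gradient in Appendix II follows the approach of Liu, Zhu and Belkin [12]. We need it for complex inputs, together with a bound on each individual unit.

Our examples are worst-case constructions and require accurately placed patterns. We have not treated stochastic gradients, momentum, unstable steps, deep rectified linear networks, or very narrow networks without direct connections. We do not know whether the delay can be made exponential in a power of $1/\gamma$.

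## Appendix I
## The Weights Move Logarithmically

Let $A\ge1$, $T\ge2$ and $0<\kappa\le1$, and put $R=7A\kappa^{-1}\log(1+T)$. Let $e=E-E_*$ for a constant $E_*\ge0$. Given $\Pi$ and $w^*$, call $w$ *regular* if $e(w)\ge-1/T$ and there is a vector $X$ with

$$|X-\Pi(w-w^*)|\le1,\qquad X\cdot\nabla E(w)\ge\kappa e(w)-1/T .$$

*Lemma 3:* Consider a stable run with $E(w_0)\le A^2$ and $|\Pi(w_0-w^*)|\le A$. If $\tau_k\le T$ and $w_0,\dots,w_k$ are regular, then

$$\sum_{j\le k}|w_{j+1}-w_j|\le R,\qquad\tau_k\big(e(w_k)+1/T\big)\le R^2 .$$

If $X=\Pi(w-w^*)$ at each of these points, only the component $\Pi w$ need follow the gradient.

*Proof:* Put $f_j=e(w_j)+1/T$. For $j\le k$ these numbers are nonnegative and nonincreasing, and $f_0\le2A^2$. Let

$$\Delta_j=w_{j+1}-w_j,\qquad S=\sum_{j<k}\eta_jf_j,\qquad\ell=\sum_{j<k}|\Delta_j| .$$

By (2) and regularity,

$$V_{j+1}-V_j\le-\eta_j(\kappa f_j-2/T)+|\Delta_j|+E(w_j)-E(w_{j+1}).$$

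This is the only place where the direction of the step is used. Summing gives $\kappa S\le4A^2+\ell$.

Next, by the Cauchy–Schwarz inequality, (1) and summation by parts,

$$\begin{aligned}\ell^2&\le\sum_{j<k}\frac{\eta_j}{1+\tau_{j+1}}\;\sum_{j<k}(1+\tau_{j+1})\frac{|\Delta_j|^2}{\eta_j}\\&\le2\log(1+T)\sum_{j<k}(1+\tau_{j+1})(f_j-f_{j+1})\\&\le2\log(1+T)\,(f_0+S).\end{aligned}$$

With $b=\kappa^{-1}\log(1+T)\ge1$ we obtain $\ell^2\le2b(6A^2+\ell)$, and hence $\ell\le5Ab$. By (1), $|\Delta_k|\le\sqrt2A$, which proves the first assertion. For the second, $\tau_kf_k\le S\le9A^2b/\kappa\le R^2$. ∎

## Appendix II
## Estimates for Wide Layered Networks

*Lemma 4:* Fix $\sigma$, $L$, $K$ and the sites. With probability tending to 1 as $m\to\infty$, for all $w\in\Omega$ the functions $o$ and $\nabla o$ are holomorphic on the polydiscs of radius $(\log m)^{-C}$ about the sites, and (9) and (10) hold.

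*Proof:* We write $\lesssim$ for an inequality up to a power of $\log m$. All bounds are asserted on polydiscs of radius $(\log m)^{-C}$, which we shrink a bounded number of times. We use two facts.

(F1) Let $g$ be a holomorphic vector function with $|g|\le B$, and let $\xi$ be an independent standard Gaussian vector. Then $|\xi\cdot g|\le B\log m$ on the polydiscs of half the radius, except with probability $O(e^{-c\log^2m})$. Indeed, by Cauchy's estimates the supremum of each Taylor term of degree $i$ has sub-Gaussian norm at most $CB2^{-i}$, and these norms are summable. The failure probability permits a union bound over all pairs of units.

(F2) If a holomorphic function $z$ is real at the sites and $|z|\lesssim1$, then after shrinking it takes values in the half strip. This follows from the Schwarz lemma.

We may assume that $\|W^l\|\le3\sqrt m$ and $|b^l|\le3\sqrt m$, and that every entry of $w_0$ is at most $\log m$ in absolute value.

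A *variant* of $w_0$ is obtained in one of two ways. We may move the weights by at most $m^{1/5}$, in which case we put $\rho=m^{1/5}$. Or we may *delete* one hidden unit by setting its outgoing weights to zero, in which case we put $\rho=1$. Quantities of a variant carry a tilde.

Suppose that the preactivations below layer $l$ lie in the half strip, in both networks. The recursion for the layers then gives

$$|\tilde z^l|\le C\sqrt m,\qquad|\tilde z^l-z^l|\le C\rho.\tag{11}$$

The derivatives of $z^l$ and $\tilde z^l$ with respect to the weights, or to any earlier layer, have operator norm at most $C$.

*Step 1: The initial network.* Condition on the lower layers and apply (F1). Each coordinate of $z^l$ is then $\lesssim1$. By (11) the same holds after any deletion. By (F2) all these preactivations lie in the half strip, and we can proceed to the next layer. The last layer gives $|o(x;w_0)|\lesssim1$.

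*Step 2: Gradients change little.* Let $u$ be a single preactivation in layer $l\le L+1$. We claim that

$$|\nabla\tilde u-\nabla u|\lesssim\rho m^{-1/2}\tag{12}$$

for every variant whose preactivations below layer $l$ lie in the half strip.

Put $\alpha^i=\partial u/\partial h^i$ and $\beta^i=\partial u/\partial z^i$. Then $\beta^l$ is a coordinate vector, and for $i<l$

$$\alpha^i=m^{-1/2}(W^{i+1})^{\mathsf T}\beta^{i+1},\qquad\beta^i=\operatorname{diag}(\sigma'(z^i))\,\alpha^i .$$

We prove $|\tilde\beta^i-\beta^i|\lesssim\rho m^{-1/2}$ by downward induction on $i$. Assume it for $i+1$.

First delete unit $j$ of layer $i$. The resulting $\tilde\beta^{i+1}$ is independent of column $j$ of $W^{i+1}$, and $|\tilde\beta^{i+1}-\beta^{i+1}|\lesssim m^{-1/2}$. By (F1), $|\alpha^i_j|\lesssim m^{-1/2}$ for every $j$.

Now take any variant. We have

$$|\tilde\alpha^i-\alpha^i|\le C|\tilde\beta^{i+1}-\beta^{i+1}|+m^{-1/2}\big|(\tilde W^{i+1}-W^{i+1})^{\mathsf T}\beta^{i+1}\big| .$$

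For moved weights the last term is at most $C\rho m^{-1/2}$. For a deletion it is zero or one of the numbers $|\alpha_j^i|$. Also

$$|\tilde\beta^i-\beta^i|\le C|\tilde\alpha^i-\alpha^i|+C|\tilde z^i-z^i|\max_j|\alpha^i_j| ,$$

which completes the induction. The blocks of $\nabla u$ are $\beta^i$, $\beta^1x^{\mathsf T}$ and $m^{-1/2}\beta^i(h^{i-1})^{\mathsf T}$. With (11), this proves (12).

*Step 3: Each unit is weakly coupled to the output.* Let $u$ be the preactivation of a hidden unit in layer $l$. We claim that at $w_0$, for $x$ and $x'$ near the sites,

$$|\nabla u(x)\cdot\nabla o(x')|\lesssim m^{-1/2}.\tag{13}$$

Delete that unit. By (12) we may replace $\nabla o$ by $\nabla\tilde o$. The gradient $\nabla u$ involves only the incoming weights of the unit and the weights of lower layers. On the former, $\nabla\tilde o$ vanishes. This settles $l=1$.

For $l>1$ the product equals $m^{-1/2}\xi\cdot g(x,x')$. Here $\xi$ is the incoming row of the unit, and $g$ is the derivative of $h^{l-1}(x)$ in the direction $\nabla\tilde o(x')$. The function $g$ is bounded by $C$ and is independent of $\xi$. So (F1), in four variables, gives (13).

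*Step 4: Nondegeneracy.* Call the vector of Taylor coefficients of degree less than $K$ at all sites the *jet* of a function. Let $G_l$ be the average, over the units of layer $l$, of the outer product of the jet of $h^l_j$ with itself. The columns of $J_0$ belonging to $W^{L+1}$ show that $J_0J_0^{\mathsf T}\ge G_L$. We show that each $G_l$ converges in probability to a positive definite matrix.

For $l=1$, convergence follows from the law of large numbers. If the limit were singular, a nonzero linear functional $\Lambda$ on jets would annihilate $\sigma(a\cdot x+b)$ for all $a$ and $b$. Differentiating at $a=0$ gives $\sigma^{(i+j)}(b)\,\Lambda(x_1^ix_2^j)=0$. A smooth $\sigma$ is not a polynomial, so $\Lambda$ would annihilate all polynomials. This is impossible, since every jet is the jet of a polynomial.

Given layer $l$, the jets of the $z^{l+1}_j$ are independent centered Gaussians. Their covariance is $G_l$ plus a fixed positive semidefinite matrix. The map from the jet of $z$ to that of $\sigma(z)$ is infinitely differentiable and of polynomial growth. Its Jacobian is triangular, with the values of $\sigma'(z)$ at the sites on the diagonal, and so is nonsingular almost everywhere. The image of a nondegenerate Gaussian therefore has a density. Its second moment matrix is positive definite and depends continuously on the covariance. Chebyshev's inequality, applied conditionally, completes the induction.

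Thus $J_0J_0^{\mathsf T}\ge C^{-1}\mathrm{Id}$ with probability tending to 1. Every unit vector $v\in H$ is then $J_0^{\mathsf T}\lambda$ with $|\lambda|\le C$. By (13) and Cauchy's estimates in $x'$,

$$|\nabla u(x)\cdot v|\lesssim m^{-1/2}\tag{14}$$

for every hidden preactivation $u$.

*Step 5: The set $\Omega$.* Suppose that the preactivations below a hidden layer $l$ lie in the half strip for all $w\in\Omega$. Let $u$ belong to layer $l$. Integrate $\nabla u$ along the segment from $w_0$ to $w$, and split $w-w_0$ into its components in $H$ and $H^\perp$. By (14) and (12),

$$|u(x;w)-u(x;w_0)|\lesssim m^{1/5}m^{-1/2}+1+m^{2/5}m^{-1/2}\lesssim1 .$$

By (F2), the preactivations of layer $l$ also lie in the half strip. Induction on $l$ proves holomorphy throughout $\Omega$, and with it (9).

Finally, (12) for $u=o$ and Cauchy's estimates give $\|J(w)-J_0\|\lesssim m^{-3/10}$. Together with Step 4, this proves (10). ∎
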